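\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\go}{g_{\rm out}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Random initialization is not side information:\\ message passing can fail at every sample ratio\\ above the weak learnability threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Gaussian multi-index models, Bayes-optimal approximate message passing (AMP) with arbitrarily weak side information learns an easy direction from $n=\alpha d$ samples once $\alpha$ exceeds a threshold $\alpha_c$. Troiani et al.\ conjectured that a random initialization can replace the side information, at the price of $O(\log d)$ iterations. We disprove this conjecture. (i) We construct a noisy even link with $\alpha_c<\infty$ for which, at \emph{every} $\alpha>\alpha_c$, randomly initialized AMP stays asymptotically orthogonal to the teacher for polynomially many iterations. Its overlap vanishes uniformly over \emph{all} iterations. (ii) Orthogonality persists under other variance updates and under small initializations. For two natural updates we find the exact exponent at which it ends: an initial variance $d^{-\beta}$ can fail for every $\beta<1$, and gives a non-vanishing correlation for every $\beta>1$. (iii) Behind both results is a sharp criterion for escaping a random start, valid for arbitrary smooth odd denoisers.
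\end{abstract}

\section{Introduction}

A multi-index model generates a label from a few linear projections of a high-dimensional covariate. \citet{T24} classified the directions of such a model by how hard they are to learn from $n=\alpha d$ Gaussian samples. Their main theorem concerns \emph{easy} directions. Given side information of any strength $\lambda>0$, Bayes-optimal AMP amplifies it to a finite overlap in $O(\log 1/\lambda)$ steps if $\alpha>\alpha_c$, and does not if $\alpha<\alpha_c$.

A learner has no side information, but a random vector already has correlation of order $d^{-1/2}$ with the teacher. This led to Conjecture~1 of \citet{T24}: for $\alpha>\alpha_c$, the same algorithm reaches a finite overlap from a random start within $O(\log d)$ steps. The conjecture expresses a common working assumption of the message-passing literature, and it agrees with their simulations.

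We show that their theorem cannot be improved in this way, even with a single index. They found that an easy component of the link can make a hard one learnable. From a random start the opposite can happen: a hard component hides an easy one. Our \textbf{main contributions} are the following.
\begin{itemize}[leftmargin=*,noitemsep]
\item We give one link for which the conjecture fails at every $\alpha>\alpha_c$ (Theorem~\ref{thm:main}). With arbitrarily weak side information, the state evolution for the same link reaches overlap $0.99$ as soon as $\alpha\ge1.01\,\alpha_c$.
\item We show that the failure is not tied to one implementation. It holds for three variance updates, and for polynomially small initializations. Up to any prescribed multiple of $\alpha_c$, it holds for \emph{every} variance update and rescaling that keeps the norm of the iterate of order $\sqrt d$.
\item We identify the scalar, which we call the \emph{gain}, that decides whether AMP escapes a random start (Theorem~\ref{thm:gain}). It singles out $1/d$ as the initial variance below which the conjectured escape does occur (Corollary~\ref{cor:tiny}).
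\end{itemize}

\paragraph{Further related work ---} The closest results are positive. \citet{LFW23} proved that a randomly initialized AMP succeeds in $\mathbb Z_2$ synchronization, and \citet{CSX26} did so for noiseless phase retrieval, down to $\alpha_c=1/2$. Their algorithms normalize the denoiser and tune it with a data-driven estimate of the true signal strength. The denoiser is then asymptotically linear until the signal appears. Our results show that some such device is necessary in general, and they cover denoisers that stay nonlinear. We know of no earlier counterexample to the conjecture.

We use the Gaussian conditioning method of \citet{B14} and \citet{BM11}, in the constructive form of \citet{LW22} and \citet{CSX26}. The idea of deriving a noisy linear recursion for the overlap and applying anti-concentration is from \citet{LFW23}. The hard component of our link has generative exponent four in the sense of \citet{D24}.

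The threshold $\alpha_c$ itself is not in question here. Spectral methods attain it for one index \citep{MM19}; see \citet{D25} and \citet{KMP26} for several indices. Failures of AMP caused by a non-centered design were studied by \citet{CZK14}. In our example the design, prior and likelihood are exactly those the algorithm assumes.

\section{Settings and definitions}

Let $w^\star\sim\cN(0,I_d)$, let $X\in\R^{n\times d}$ have independent rows $x_i\sim\cN(0,I_d/d)$, and draw $y_i\sim P(\cdot\,|\,w^\star\cdot x_i)$. The ratio $\alpha=n/d$ is fixed, and we ignore rounding. We write $|\cdot|$ for the Euclidean norm, and w.h.p.\ for ``with probability tending to one as $d\to\infty$''. Throughout, $Z$ and $\xi$ are standard Gaussians, $Y\sim P(\cdot|Z)$, and $\xi$ is independent of $(Z,Y)$.

\begin{definition}[Regular link]
A link is \emph{regular} if it has finitely many labels and each $z\mapsto P(y|z)$ is even, bounded away from zero, and smooth with bounded derivatives of every order.
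\end{definition}

For a function $f$, put $f_V(\omega)=\E f(\omega+\sqrt V\xi)$. The Bayes denoiser is $\go(y,\omega,V)=\partial_\omega\log P(y|\cdot)_V(\omega)$. It is odd in $\omega$. Since $\partial_Vf_V=f_V''/2$, it is bounded together with its derivatives on $\omega\in\R$, $V\ge0$. An even link has no trivial direction, and its threshold is given by
\[
\alpha_c=\frac1{\E\,G(Y)^2},\qquad G(y)=\partial_\omega\go(y,0,1)=\E[Z^2-1\,|\,Y=y].
\]
We always assume that $r:=\alpha/\alpha_c>1$.

AMP starts from an independent $\hat w^0\sim\cN(0,q_0I_d)$ with $0<q_0\le1$, from $g^{-1}=0$, and from a variance $V_0\in[1-q_0,1]$. It iterates
\begin{equation}\label{eq:amp}
\begin{aligned}
\omega^t&=X\hat w^t-\hat C_t\,g^{t-1}, & g^t_i&=g_t(y_i,\omega_i^t), & A_t&=-\tfrac1d\textstyle\sum_i\partial_\omega g_t(y_i,\omega_i^t),\\
b^t&=X^\top g^t+A_t\hat w^t, & \hat w^{t+1}&=\hat C_{t+1}\,b^t.
\end{aligned}
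\end{equation}
\emph{Bayes AMP} takes $g_t=\go(\cdot,\cdot,V_t)$ and $\hat C_{t+1}=V_{t+1}=1/(1+B_t)$. We consider three rules for the precision $B_t$:
\begin{itemize}[noitemsep]
\item[(O)] the Onsager rule, $B_t=A_t$;
\item[(N)] the Nishimori rule, $B_t=|g^t|^2/d$;
\item[(S)] the state evolution rule, $B_t=\alpha\Phi(1-V_t)$, with $V_0=1-q_0$.
\end{itemize}
Here $\Phi(M)=\E\,\go(Y_M,\sqrt M\xi,1-M)^2$, with $Y_M\sim P(\cdot\,|\sqrt M\xi+\sqrt{1-M}Z)$. The three rules agree asymptotically along a Bayes-optimal trajectory. Rule (O) is the algorithm of \citet{T24}, with the Onsager terms averaged as described in their Appendix~A. Their random initialization is $q_0=1$. With side information $\lambda\in(0,1)$, their state evolution for the overlap reads
\begin{equation}\label{eq:side}
(1-M^{t+1})^{-1}=(1-\lambda)^{-1}+\alpha\Phi(M^t).
\end{equation}

We track the squared norm of the iterate and its cosine with the teacher:
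\[
Q_t=\frac{|\hat w^t|^2}{d},\qquad m_t=\frac{\hat w^t\cdot w^\star}{|\hat w^t|\,|w^\star|}.
\]
If $m_t\to0$, no rescaling of $\hat w^t$ achieves weak recovery.

\section{The gain}

It is convenient to allow denoisers other than the Bayes one.

\begin{definition}[Odd AMP and its gain]
An \emph{odd AMP} is a recursion \eqref{eq:amp} in which each $g_t(y,\cdot)$ is odd, and in which $g_t$ and $\hat C_t>0$ are chosen measurably from $y$, $\hat w^0$ and $(\omega^s,b^s)_{s<t}$. Set
\[
\sigma_t^2=\E\,g_t(Y,\sqrt{Q_t}\xi)^2,\qquad \psi_t(y,x)=\frac{g_t(y,\sqrt{Q_t}\,x)}{\sigma_t},\qquad \Gamma_t=\sqrt\alpha\;\E\big[G(Y)\,\xi\,\psi_t(Y,\xi)\big],
\]
with expectations over $(Y,\xi)$ only. We call $\Gamma_t$ the \emph{gain}. Step $t$ is \emph{$K$-smooth} if these objects are defined and the first three derivatives of each $\psi_t(y,\cdot)$ are bounded by $K$.
\end{definition}

By Cauchy--Schwarz, $|\Gamma_t|\le\sqrt r$, with equality only for the linear denoiser $\psi_t\propto G(y)x$.

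\begin{theorem}[Escape criterion]\label{thm:gain}
Fix a regular link, $\alpha$, $K$, and an odd AMP.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Fix $\kappa\in(0,1]$ and $H\ge1$. Let $T\le d^{\kappa/21}$, let $t_0\ge0$ be an integer with $r^{t_0}\le d^{1-\kappa}$, and put $\Lambda_t=r^{\min(t,t_0)/2}$. Let $\tau$ be the first $t$ such that step $t$ is not $K$-smooth, or $|\Gamma_s\cdots\Gamma_t|>H$ for some $s\in[t_0,t]$. Then w.h.p.
\[
|m_t|\le(t+1)\,\Lambda_t\,\frac{\log^2d}{\sqrt d}\qquad\text{for all }t<\min(\tau,T).
\]
\item Fix $1<\gamma'<\gamma$ and an integer $t_0\ge0$. Let $\tau$ be the first $t$ such that step $t$ is not $K$-smooth, or $t\ge t_0$ and $|\Gamma_t|<\gamma$. For every small enough $c>0$, w.h.p.\ either $\tau$ or the first time with $|m_t|\ge c$ is at most $\log d/(2\log\gamma')$.
\end{enumerate}
\end{theorem}

For example, take a fixed smooth normalized denoiser $\psi$, making an angle $\vartheta$ with $G(Y)\xi$ in $L^2$. Its threshold from a random start is exactly $\alpha_c/\cos^2\vartheta$. Thus every nonlinearity has a price. A tiny initialization avoids this price, because it keeps the Bayes denoiser in its linear range.

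\begin{corollary}\label{cor:tiny}
Take any regular link, $\alpha>\alpha_c$, rule {\rm(N)} or {\rm(S)}, and $q_0\le d^{-\beta}$ with $\beta>1$. For every $\gamma'\in(1,\sqrt r)$ there is $c>0$ such that w.h.p.\ $|m_t|\ge c$ for some $t\le\log d/(2\log\gamma')$.
\end{corollary}

\section{An easy direction that is not learned ($\alpha>\alpha_c$)}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every $\eta\in(0,1)$ there is a regular link with four labels and $\alpha_c<\infty$ that has the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every $\alpha\ge(1+\eta)\alpha_c$ and $\lambda\in(0,1)$, the recursion \eqref{eq:side} satisfies $\liminf_tM^t\ge1-\eta$.
\item Run Bayes AMP with any of the three rules. Suppose that either
\begin{itemize}[noitemsep]
\item $\alpha>\alpha_c$ and $q_0=1$, or
\item $\alpha\ge(1+\eta)\alpha_c$ and $d^{-\beta}\le q_0\le1$, where $0\le\beta<1$ is fixed, and $\beta<1/2$ for rule {\rm(O)}.
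\end{itemize}
Then there is $c>0$ such that w.h.p.\ $\max_{t\le d^c}|m_t|\le d^{-c}$.
\item In (b), under rule {\rm(O)} or {\rm(S)}, w.h.p.\ the algorithm is well defined for all time and
\[
\sup_{t\ge0}\ \frac{|\hat w^t\cdot w^\star|}{d}\le d^{-c}.
\]
\item Let $\alpha_c<\alpha\le\alpha_c/\eta$. The conclusion of (b) holds for every odd AMP that uses $g_t=\go(\cdot,\cdot,V_t)$ with $V_t\in[0,1]$ and keeps $\eta\le Q_t\le1/\eta$, however $V_t$ and $\hat C_t$ are chosen.
\end{enumerate}
\end{theorem}

Parts (b) and (c), with rule (O) and $q_0=1$, disprove Conjecture~1 of \citet{T24}. By Corollary~\ref{cor:tiny}, the exponent $1$ in (b) is sharp for rules (N) and (S).

\paragraph{Remarks on the mechanism ---} The following picture is informal. With a small probability $\eps$ the label comes from an easy binary link, and otherwise from a hard one. The label also records which link was used. At infinitesimal $Q_t$ and $1-V_t$ the denoiser ignores the hard samples, so $\alpha_c$ depends only on the easy ones. In this regime both $Q_t$ and $m_t^2$ grow by a factor $r$ per step.

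With side information, both start at $\lambda$ and remain equal. From a random start they begin at $q_0$ and $1/d$. If $q_0\gg1/d$, the norm therefore reaches the nonlinear range first. The hard samples then add noise but no signal, and the gain collapses.

Part (d) needs no more than this. To cover every $\alpha$, we make the easy link flat at the origin, where the algorithm ends up evaluating it. We also choose the hard link so that the variance stays positive on the way there.

\paragraph{Final remarks ---} Our bound on the cosine has a polynomial horizon; only the bound on the overlap holds for all time. We do not treat damping, or rule (O) with $q_0\le d^{-1/2}$. Corollary~\ref{cor:tiny} gives a finite cosine at some time, and says nothing about convergence afterwards. It would be interesting to know whether a random start can also stall on a later step of the grand staircase, where the norm of the iterate is necessarily macroscopic.

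\appendix
\section*{\Large Supplemental material}

\section{Proofs of the general results}

Put $\theta=w^\star/|w^\star|$, $\tilde X=\sqrt dX$ and $z=\tilde X\theta$. We may assume that $y_i\sim P(\cdot|z_i)$. Indeed, the true law is $P(\cdot|az_i)$ with $a=|w^\star|/\sqrt d$. Given $w^\star$, regularity bounds the second moment of the likelihood ratio by $(1+C(a-1)^2)^n$, which is bounded in probability. Statements that hold w.h.p.\ therefore transfer to the true law.

\subsection{Linearization around an uninformed trajectory}

\begin{proposition}\label{prop}
Fix a regular link, $\alpha$ and $K$. Let $T\le d^{1/21}$ and $\delta=T^5(\log d)^7/\sqrt d$. There are constants $C_1,c_1>0$ such that the following holds for every odd AMP. Define
\begin{equation}\label{eq:D}
D_t=\delta+\sum_{s\le t}|m_s|+C_1\sum_{s<t}(t-s)^2D_s^2 .
\end{equation}
W.h.p., for every $t<T$ such that steps $0,\dots,t$ are $K$-smooth and $D_t\le c_1$,
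\begin{gather}
m_{t+1}=\Gamma_tm_t+\Xi_t/\sqrt d+O(D_t^2),\label{eq:m}\\
\frac{|g^t|^2}n,\ \frac{|b^t|^2}n=\sigma_t^2\big(1+O(D_t)\big),\qquad A_t=-\alpha\,\E\,\partial_\omega g_t(Y,\sqrt{Q_t}\xi)+O\big(D_t\sigma_t/\sqrt{Q_t}\big).\label{eq:norms}
\end{gather}
Here $\Xi_t=n^{-1/2}\sum_iz_i\psi_t(y_i,\phi_{t,i})$, where $\phi_t\sim\cN(0,I_n)$ is independent of $(z,y)$ and of everything preceding $\omega^t$. Moreover, w.h.p.\ $\sqrt d\,|m_0|$ and all $|\Xi_t|$ are at most $\log d$.
\end{proposition}

\begin{proof}
On $\R^n$ we use $\ip uv=u\cdot v/n$ and the corresponding normalized norms $\|\cdot\|_2$ and $\|\cdot\|_4$. Products of vectors are entrywise. Put
\[
u_t=\frac{\hat w^t}{|\hat w^t|},\quad \tilde\omega_t=\frac{\omega^t}{\sqrt{Q_t}},\quad \tilde g_t=\psi_t(y,\tilde\omega_t),\quad \tilde b_t=\frac{b^t}{\sigma_t\sqrt n},\quad \bar\psi_t=\ip1{\psi_t'(y,\tilde\omega_t)}.
\]
Then $\tilde\omega_0=\tilde Xu_0$, and \eqref{eq:amp} becomes
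\begin{equation}\label{eq:normalized}
\tilde b_t=\frac{\tilde X^\top\tilde g_t}{\sqrt{nd}}-\sqrt\alpha\,\bar\psi_tu_t,\qquad u_{t+1}=\frac{\tilde b_t}{|\tilde b_t|},\qquad \tilde\omega_{t+1}=\frac{\tilde X\tilde b_t-\tilde g_t/\sqrt\alpha}{|\tilde b_t|}.
\end{equation}

\emph{Step 1: conditioning.} Let $a_{-1}=\theta,a_0,a_1,\dots$ be the Gram--Schmidt basis of $\theta,u_0,u_1,\dots$. Let $e_0,e_1,\dots$ be that of $\tilde g_0,\tilde g_1,\dots$ for $\ip\cdot\cdot$. At a non-smooth or degenerate step, continue with $\psi(y,x)=x$ and arbitrary new directions; this affects no claim.

Reveal $(z,y,\hat w^0)$, $\tilde Xa_0$, $\tilde X^\top e_0$, $\tilde Xa_1,\dots$ in this order. At each stage, the block of $\tilde X$ on the complements of the directions already used is standard Gaussian and independent of the past. Complete each newly revealed component with independent Gaussians. This gives independent vectors $\phi_{-1}=z,\phi_0,\chi_0,\phi_1,\chi_1,\dots$, with $\phi_s\sim\cN(0,I_n)$ and $\chi_j\sim\cN(0,I_d/d)$, such that
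\begin{equation}\label{eq:cond}
\tilde Xa_s=\phi_s+\sum_{0\le j<s}e_j\Big(\frac{\chi_j\cdot a_s}{\sqrt\alpha}-\ip{e_j}{\phi_s}\Big),\qquad
\frac{\tilde X^\top e_j}{\sqrt{nd}}=\chi_j+\sum_{-1\le s\le j}a_s\big(\sqrt\alpha\ip{e_j}{\phi_s}-\chi_j\cdot a_s\big).
\end{equation}
The function $\psi_s$ is determined before $\phi_s$ is revealed. Write $F_s,F_s',F_s''$ for $\psi_s,\psi_s',\psi_s''$ evaluated at $(y,\phi_s)$.

\emph{Step 2: a good event.} Let $\delta_0=(\log d)^6/\sqrt d$ and $\delta_1=T^2\delta_0$. W.h.p.\ the following hold for all indices up to $T$.
\begin{enumerate}[label=(E\arabic*),noitemsep]
\item The quantities $\ip{e_j}{\phi_s}$ and $\ip{e_j}{F_s}$ for $j<s$, $\chi_j\cdot a_s$ for $s\le j$, and $\chi_i\cdot\chi_j-\mathbf 1_{i=j}$ have modulus at most $\delta_0$. Also $\sqrt d\,|m_0|,|\Xi_s|\le\log d$.
\item Take any product of at most four of the vectors $z,\phi_s,F_s,F_s',F_s''$. Its empirical mean is within $\delta_0$ of the corresponding expectation over $(Z,Y)$ and independent standard Gaussians $\xi_0,\xi_1,\dots$, with the functions $\psi_s$ held fixed.
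\end{enumerate}
(E1) follows from conditional sub-Gaussian and chi-square tail bounds, since $\psi_s$ is odd and Lipschitz. For (E2), restrict the sum to one label and condition on the past of the last $\phi_s$ that occurs. After truncating all Gaussians at $\log d$, Hoeffding's inequality replaces the factors involving $\phi_s$ by their conditional mean, with error $o(\delta_0)$. This mean is bounded and does not depend on the sample index, so it factors out and we repeat. All failure probabilities are superpolynomially small.

Given $Y$, the variable $Z$ and the pairs $(\xi_s,\psi_s(Y,\xi_s))$ are independent and centered, with bounded fourth moments. Expanding powers and using $\delta_1\le1$, we get, for all coefficient vectors $\nu,\nu'$,
\begin{equation}\label{eq:L4}
\Big\|\sum_{s\ge-1}\nu_s\phi_s+\sum_j\nu_j'F_j\Big\|_4\le C(|\nu|+|\nu'|),\qquad \Big|\sum_j\nu_j\chi_j\Big|\le2|\nu|.
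\end{equation}
By duality, $\sum_s\ip{\phi_s}v^2\le C\|v\|_2^2$ for every $v\in\R^n$.

Combining \eqref{eq:normalized}, \eqref{eq:cond} and (E1) gives
\begin{equation}\label{eq:dec}
\tilde\omega_t=\sum_{s=-1}^t(a_s\cdot u_t)\phi_s+\sum_{j<t}p_{t,j}e_j,\qquad \tilde b_t=\sum_{j\le t}k_{t,j}\chi_j+\sum_{s=-1}^t\pi_{t,s}a_s,
\end{equation}
where $k_{t,j}=\ip{e_j}{\tilde g_t}$. As long as $\|\tilde g_t\|_2$ and $|\tilde b_t|$ are bounded, the other coefficients satisfy
\begin{align}
\pi_{t,s}&=\sqrt\alpha\big(\ip{\phi_s}{\tilde g_t}-\bar\psi_t\,a_s\cdot u_t\big)+O(T\delta_0),\label{eq:pi}\\
\sqrt\alpha\,|\tilde b_t|\,p_{t+1,j}&=\chi_j\cdot\tilde b_t-k_{t,j}+O(T\delta_0)=\chi_j\cdot\sum_s\pi_{t,s}a_s+O(T\delta_0).\label{eq:p}
\end{align}

\emph{Step 3: one iteration.} Put $x_{t,s}=a_s\cdot u_t$ for $0\le s<t$, and
\[
\ell_t=|m_t|+|x_t|+|p_t|+\delta_1,\qquad \Delta_t=\sum_{s\le t}\ell_s.
\]
We show by induction that, for a constant $C_0\ge1$ and while $\Delta_j$ is small,
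\begin{equation}\label{eq:ind}
\|e_j-F_j\|_4+|a_{j+1}-\chi_j|\le C_0\ell_j.
\end{equation}
Assume this for $j<t$, and assume that $\Delta_t$ is small, in particular $C_0\Delta_t\le1$. Put $\zeta=C_0\ell_t\Delta_t$, so that $\delta_1\ell_t\le\ell_t^2\le\zeta\le\ell_t$. The implicit constants in this step do not depend on $C_0$. Errors in identities between coefficient vectors are measured in Euclidean norm.

By \eqref{eq:L4} and \eqref{eq:ind}, $\|\sum_{j<t}\nu_je_j\|_4=O(|\nu|)$. Since $a_t\cdot u_t=1-O(\ell_t^2)$, \eqref{eq:dec} gives
\[
\|\tilde\omega_t-\phi_t-\mu\|_4=O(\zeta),\qquad\text{where }\ \mu=m_tz+\sum_{0\le s<t}(x_{t,s}\phi_s+p_{t,s}F_s),\quad\|\mu\|_4=O(\ell_t).
\]
Let $\lambda_s(y)=\E\psi_s'(y,\xi)=\E\,\xi\psi_s(y,\xi)$. Taylor's formula and (E2) give
\begin{equation}\label{eq:taylor}
\|\tilde g_t-F_t\|_4=O(\ell_t),\qquad \|\tilde g_t-F_t-F_t'\mu\|_2=O(\zeta),\qquad \bar\psi_t=\E\lambda_t(Y)+O(\delta_1+\zeta).
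\end{equation}
Define $\kappa_{ts}=\E\lambda_t(Y)\lambda_s(Y)$ and $\kappa_{ts}'=\E[\lambda_t(Y)\psi_s(Y,\xi)^2]$. Then $|\kappa'_{ts}|\le K$. The key fact is that $|\kappa_{ts}|\le1$, because $\E\lambda_s^2\le\E\psi_s^2=1$.

Project \eqref{eq:taylor} onto the $e_j$ and the $\phi_s$, bounding the remainder by Bessel's inequality and the dual of \eqref{eq:L4}. In $\ip{e_j}{F_t'\mu}$, replace $e_j$ by $F_j$, at a total cost $O(\zeta)$. Evaluate the resulting averages by (E1) and (E2). In \eqref{eq:pi}, the Onsager term cancels $x_{t,s}\E\lambda_t$ when $0\le s<t$, and cancels $\ip{\phi_t}{F_t}$ when $s=t$. We obtain
\begin{equation}\label{eq:kpi}
\begin{aligned}
(k_{t,j})_{j<t}&=(\kappa_{tj}x_{t,j}+\kappa'_{tj}p_{t,j})_{j<t}+O(\delta_1+\zeta),\\
(\pi_{t,s})_{0\le s<t}&=\sqrt\alpha\,(\kappa_{ts}p_{t,s})_{0\le s<t}+O(\delta_1+\zeta),\qquad \pi_{t,t}=O(\delta_1+\zeta),\qquad\pi_{t,-1}=O(\ell_t).
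\end{aligned}
\end{equation}
Since $\|\tilde g_t\|_2=1+O(\ell_t)$, we have $k_{t,t}=1+O(\ell_t)$. It follows that $\|e_t-F_t\|_4=O(\ell_t)$, $|\tilde b_t-\chi_t|=O(\ell_t)$ and $|\tilde b_t|=1+O(\ell_t)$.

For the overlap, \eqref{eq:normalized} gives the exact identity $|\tilde b_t|\,m_{t+1}=\sqrt\alpha(\ip z{\tilde g_t}-\bar\psi_tm_t)$. By (E2), $\ip z{F_t'\mu}=m_t\E[Z^2\lambda_t(Y)]+O(\zeta)$. As $\Gamma_t=\sqrt\alpha\,\E[(Z^2-1)\lambda_t(Y)]$, we get
\begin{equation}\label{eq:m2}
m_{t+1}=\Gamma_tm_t+\Xi_t/\sqrt d+O(\zeta).
\end{equation}
Finally, in \eqref{eq:dec} and \eqref{eq:p}, replace $\chi_j$ by $a_{j+1}$ for $j<t$, at a total cost $O(\zeta)$, and use (E1) for $j=t$. With the convention $k_{t,-1}=\pi_{t,t+1}=0$,
\[
|\tilde b_t|\,x_{t+1}=(k_{t,s-1}+\pi_{t,s})_{0\le s\le t}+O(\delta_1+\zeta),\qquad
\sqrt\alpha\,|\tilde b_t|\,p_{t+1}=(\pi_{t,j+1})_{0\le j\le t}+O(\delta_1+\zeta).
\]
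Together with \eqref{eq:kpi} and $|\kappa_{ts}|\le1$, this gives
\begin{equation}\label{eq:tri}
|p_{t+1}|\le|p_t|+O(\delta_1+\zeta),\qquad |x_{t+1}|\le|x_t|+O(|p_t|+\delta_1+\zeta).
\end{equation}
In particular $|m_{t+1}|+|x_{t+1}|=O(\ell_t)$, so $a_{t+1}=u_{t+1}+O(\ell_t)=\chi_t+O(\ell_t)$. Choosing $C_0$ larger than the implicit constants proves \eqref{eq:ind} for $j=t$.

\emph{Step 4: summation.} We have $\zeta\le C_0\Delta_t^2$. Hence \eqref{eq:tri} gives
\[
|p_t|\le C\sum_{s<t}(\delta_1+\Delta_s^2),\qquad |x_t|\le C\sum_{s<t}(t-s)(\delta_1+\Delta_s^2).
\]
Summing once more, $\Delta_t\le\sum_{s\le t}|m_s|+CT^3\delta_1+C_1\sum_{s<t}(t-s)^2\Delta_s^2$. By induction, $\Delta_t\le D_t$ as long as $D_t\le c_1$, for a small constant $c_1$. Now \eqref{eq:m} is \eqref{eq:m2}, and \eqref{eq:norms} restates the estimates for $\|\tilde g_t\|_2$, $|\tilde b_t|$ and $\bar\psi_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gain}}

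(i) We prove the bound by induction, together with
\begin{equation}\label{eq:Dbound}
D_t\le3\delta\Lambda_t=o(1/T)\qquad\text{for }t<\min(\tau,T).
\end{equation}
The assumptions give $T^3\delta\Lambda_t=o(1)$ and $\delta^2\Lambda_t=o(d^{-1/2})$. Suppose that the bound holds for $m_0,\dots,m_t$, and that \eqref{eq:Dbound} holds before time $t$. Then each of the three terms of \eqref{eq:D} is at most $\delta\Lambda_t$, which proves \eqref{eq:Dbound} at time $t$. By \eqref{eq:m},
\[
|m_{s+1}-\Gamma_sm_s|\le2\Lambda_s\log d/\sqrt d\qquad(s\le t).
\]
Also $|\Gamma_s\cdots\Gamma_t|\le H\Lambda_{t+1}/\Lambda_s$, since every gain has modulus at most $\sqrt r$. Unrolling the recursion gives $|m_{t+1}|\le2H(t+2)\Lambda_{t+1}\log d/\sqrt d$, which closes the induction.

(ii) Take $T=\lfloor\log d/(2\log\gamma')\rfloor+1$. We may restrict attention to the event $\tau\ge T$. Fix $\bar\gamma\in(\gamma',\gamma)$, put $\iota=(\gamma-\bar\gamma)/2$, and let $R\ge1$ be a large constant. Let $t_1$ be the first $t\ge t_0$ with $\sqrt d\,|m_t|\ge R$.

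For bounded $t$, Proposition~\ref{prop} gives $m_t=O(\log d/\sqrt d)$ and $D_t\le3\delta$, so the error in \eqref{eq:m} is $o(d^{-1/2})$. Given the past, $\Xi_t$ is a sum of independent centered variables, with variance
\[
\sum_y\E\psi_t(y,\xi)^2\cdot\frac1n\sum_{i:y_i=y}z_i^2 .
\]
W.h.p.\ over $(z,y)$, this lies between two positive constants and the Lyapunov ratio is $o(1)$. By the Berry--Esseen theorem, $|\Gamma_t\sqrt d\,m_t+\Xi_t|>R+1$ with conditional probability at least some $p(R)>0$. For fixed $J$, therefore, $t_1\le t_0+J$ except with probability $(1-p(R))^J+o(1)$. By Chebyshev's inequality, $|\Xi_{t_1+k}|\le\iota R\bar\gamma^k$ for all $k$, except with probability $O(R^{-2})+o(1)$.

On these events we claim that, for $t\ge t_1$ and until $|m_t|$ reaches $c$,
\begin{equation}\label{eq:growth}
D_t\le3\delta+C_2|m_t|,\qquad |m_{t+1}|\ge\bar\gamma|m_t|,\qquad\text{where } C_2=2/(1-1/\bar\gamma).
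\end{equation}
Assume the claim at earlier times. Then the first sum in \eqref{eq:D} is at most $\delta+C_2|m_t|/2$, and the second is $O(T^3\delta^2+m_t^2)$. For small $c$, this gives the first inequality. In \eqref{eq:m}, the noise and the error $O(\delta^2+m_t^2)$ are then each at most $\iota|m_t|$, which gives the second.

Thus $|m_t|$ reaches $c$ by time $t_0+J+1+\log d/(2\log\bar\gamma)$, which is less than $T$ for large $d$. The condition on $c$ does not involve $R$ or $J$. Let $J\to\infty$ and then $R\to\infty$.\qed

\subsection{Proof of Corollary~\ref{cor:tiny}}

With $\go$ evaluated at $(Y,\sqrt Q\xi,V)$, define
\[
N(Q,V)=Q^{-1}\E\,\go^2,\qquad L(Q,V)=-\E\,\partial_\omega\go,\qquad S(Q,V)=\E[G(Y)\,\partial_\omega\go].
\]
These functions are smooth up to the boundary of $Q,V\ge0$. Write $N_t,L_t,S_t$ for their values at $(Q_t,V_t)$. For the Bayes denoiser,
\begin{equation}\label{eq:NS}
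\sigma_t^2=Q_tN_t,\qquad \Gamma_t=\sqrt\alpha\,S_t/\sqrt{N_t}.
\end{equation}
Steps are $K$-smooth, for a constant $K$, whenever $Q_t>0$ is bounded and $N_t$ is bounded away from zero. Moreover $N(0,1)=S(0,1)=\Phi'(0)=1/\alpha_c$.

We may increase $\gamma'$ towards $\sqrt r$. So we can pick $r'>r$ with $\log r'/(2\log\gamma')<\beta$, and $\gamma\in(\gamma',\sqrt r)$. While $Q_t+1-V_t=o(1)$, step $t$ is $K$-smooth, $\Gamma_t=\sqrt r+o(1)$ and $\alpha N_t=r+o(1)$. Until $|m_t|$ reaches $c$, the proof of (ii) gives $D_t\le3\delta+C_2c$. For small $c$, \eqref{eq:norms} then shows that $\max(Q_t,1-V_t)$ grows by a factor at most $r'$ per step, under either rule. It therefore stays $o(1)$ up to time $\log d/(2\log\gamma')$. So $\tau$ does not occur first in Theorem~\ref{thm:gain}(ii).\qed

\section{Explicit construction of the link}

Write $v=1-V$, $u=Q-v$ and $\rho=Q+v$, and let $\omega\sim\cN(0,Q)$. Call $f$ \emph{admissible} if it is even and smooth with bounded derivatives, $|f|\le1/2$, and $\E f(Z)=0$. Put $\mu_k=\E f^{(k)}(Z)$.

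The binary link $P(y|z)=(1+yf(z))/2$, $y=\pm1$, has a uniform label, $G(y)=y\mu_2$, and $\go=yf_V'/(1+yf_V)$. Hence
\begin{equation}\label{eq:binary}
QN=\E\,\frac{f_V'^2(1+f_V^2)}{(1-f_V^2)^2},\qquad L=\E\,\partial_\omega\frac{f_Vf_V'}{1-f_V^2},\qquad
\Phi(M)\ge\E f_{1-M}'(\sqrt M\xi)^2\ge\mu_2^2M+\frac{\mu_4^2M^3}6 .
\end{equation}
The last step uses the Hermite expansion $\E[U(\omega)W(\omega)]=\sum_k\frac{Q^k}{k!}\E U^{(k)}(\omega)\,\E W^{(k)}(\omega)$.

Near $(Q,V)=(0,1)$ we have $\E f_V^{(k)}(\omega)=\mu_k+\mu_{k+2}u/2+\mu_{k+4}u^2/8+O(|u|^3)$. Also $f_V=O(\omega^2+v)$, and $f_V=O((\omega^2+v)^2)$ if $\mu_2=0$. The same expansion therefore gives
\begin{equation}\label{eq:easy}
QN=\mu_2^2Q+O(\rho^2),\qquad L=QN+\mu_2^2u/2+O(\rho^2),
\end{equation}
and, when $\mu_2=0$,
\begin{equation}\label{eq:hard}
QN=\mu_4^2\Big(\frac{Q^3}6+\frac{Qu^2}4\Big)+O(\rho^4),\qquad L=QN+\mu_4^2\Big(\frac{u^3}{16}+\frac{uQ^2}4\Big)+O(\rho^4).
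\end{equation}
Rule (O) will move inside the region
\[
\cR=\{(Q,V):\ 0\le V\le1,\ \ 0.55\,V(1-V)\le Q\le2\}.
\]
On $\cR$, the inequality $v\le1/11$ implies $v\le2Q$, that is, $|u|\le Q$.

\begin{lemma}[The hard component]\label{lem:hard}
There is an admissible $f^{\rm h}$ with $\mu_2=0$, $\mu_4\ne0$ and $L\ge c\rho^3$ on $\cR$, for some $c>0$.
\end{lemma}

\begin{proof}
We start with the unbounded function $h(z)=k^4(k^{-1}\partial_k)^2\big[e^{-k^2/2}\cosh kz\big]$. It has $\E h(Z)=\E h''(Z)=0$ and $\E h^{(4)}(Z)=8k^4$. Put $x=k\omega$, $a=k^2Q$, $\nu=k^2v$ and $s=2a-\nu$. Then
\[
h_V(\omega)=\tfrac12e^{-\nu/2}\big[e^xp(x)+e^{-x}p(-x)\big],\qquad p(x)=(x-\nu)^2-x .
\]
Since $x\sim\cN(0,a)$,
\begin{align*}
2e^\nu\,\E h_V^2&=e^{2a}\,\E p(x+2a)^2+\E[p(x)p(-x)]\\
&=e^{2a}\big[3a^2+a(2s^2-4s+1)+s^4\big]+3a^2+2a\nu^2+\nu^4-(2\nu+1)^2a .
\end{align*}
Therefore $L_0:=\E\,\partial_\omega(h_Vh_V')=\partial_Q\E h_V^2=\frac12k^2e^{-\nu}J$, where
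\[
J=e^{2a}W+6a-2\nu^2-4\nu-1,\qquad W=6a^2+4as^2+2s^4+8s^3+2s^2-4s+1 .
\]

Suppose first that $v\le2Q$, so that $0\le s\le2a$. Then $W\ge8s^3+\frac72s^2-4s+1\ge0$: this is clear for $s\le1/16$, and otherwise the expression is at least $(2s-1)^2$. Consequently $e^{2a}W\ge(1+2a+2a^2)(6a^2+2s^2-4s+1)$. Substituting $\nu=2a-s$ gives
\[
J\ge12a^3-8a^2s+4as^2=8a^3+4a(a-s)^2 .
\]

Next, $W\ge6a^2+s^4-C$ and $\nu\le2a+|s|$ always hold. For large $\nu$ this gives $e^{2a}W\ge(1+2a)W\ge a^3+s^4/2$, which dominates $2\nu^2+4\nu+1$. So there is $\nu_0>0$ such that $J>0$ whenever $\nu\ge\nu_0$ and $a\ge0$. Take $k^2=11\nu_0$. The two cases then cover $\cR$, and by compactness $L_0\ge c\rho^3$ on $\cR$.

It remains to truncate. Let $\chi$ be a smooth even cutoff with compact support, equal to one near zero. Set
\[
f^{\rm h}(z)=\vartheta\,\big[h(z)\chi(z/R)-c_0-c_0'\cos z\big],
\]
where $c_0,c_0'$ are chosen so that $\mu_0=\mu_2=0$. Both tend to zero as $R\to\infty$. Let $\vartheta\to0$ and then $R\to\infty$. Derivatives in $Q$ and $V$ become derivatives in $\omega$, so \eqref{eq:binary} and dominated convergence give $L/\vartheta^2\to L_0$ in $C^3([0,2]\times[0,1])$. By \eqref{eq:hard}, $L$ and its first two derivatives vanish at $(0,1)$, and hence so do those of $L_0$. Thus $|L/\vartheta^2-L_0|=o(1)\rho^3$. A large $R$ and a small $\vartheta$ give the lemma.
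\end{proof}

The easy component is the admissible function
\[
f^{\rm e}(z)=\tfrac1{16}\big(4\cos z-\cos2z-4e^{-1/2}+e^{-2}\big).
\]
Its curvature $(f^{\rm e}_V)''(0)=(e^{-2V}-e^{-V/2})/4$ vanishes only at $V=0$. Let $\mu\ne0$ be the value at $V=1$. Our link has the four labels $({\rm h},\pm)$ and $({\rm e},\pm)$:
\begin{equation}\label{eq:link}
P({\rm h},\pm\,|\,z)=(1-\eps)\frac{1\pm f^{\rm h}(z)}2,\qquad P({\rm e},\pm\,|\,z)=\eps\,\frac{1\pm f^{\rm e}(z)}2 .
\end{equation}
It is regular, with $\alpha_c=1/(\eps\mu^2)$, and $\go$ does not depend on $\eps$. With superscripts for the two binary links, $N=(1-\eps)N^{\rm h}+\eps N^{\rm e}$, and likewise for $L$, $S$ and $\Phi$.

\begin{lemma}\label{lem:facts}
For small $\eps$, the following hold on $Q\ge0$, $0\le V\le1$, with constants independent of $\eps$ and $\alpha$.
\begin{enumerate}[label=(\arabic*),noitemsep]
\item $|S|\le C\eps(Q+V)$ and $QN\le C\min(1,Q)$.
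\item $N>0$ everywhere. Moreover $N^{\rm h}>0$ whenever $Q>0$, and also at $(0,0)$.
\item $\alpha\Phi(M)\ge rM+c\alpha M^3$.
\item Let $\rho_0\le1/11$ be small enough. On $\cR\cap\{\rho<\rho_0\}$ we have $\frac15QN\le L\le\frac95QN$ and $\alpha N\ge r(1-C\rho)$.
\item For fixed $\rho_0$, we have $L\ge c$ on $\cR\cap\{\rho\ge\rho_0\}$, and $L,N\ge c$ on a fixed neighborhood of $(0,0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $S^{\rm h}=0$, and $S^{\rm e}(0,0)=0$ because $(f^{\rm e})''(0)=0$. Also $|\go|\le C\min(1,|\omega|)$.

(2) The function $f_V^{\rm h}$ is not constant, since $\mu_4\neq0$. The inequality $L^{\rm h}(0,0)>0$ forces $(f^{\rm h})''(0)\ne0$. Finally, $N^{\rm e}(0,V)>0$ for $V>0$.

(3) This follows from \eqref{eq:binary}.

(4) Here $|u|\le Q$. By \eqref{eq:easy} and \eqref{eq:hard}, $|L/(QN)-1|\le3/4+O(\rho)$ for each component, and hence for the mixture. For the hard component we used $x^3/16+x/4\le\frac34(1/6+x^2/4)$ on $[0,1]$, which is equivalent to $(x-1)(x^2-2x+2)\le0$. The bound on $\alpha N\ge\alpha\eps N^{\rm e}$ follows from \eqref{eq:easy}.

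(5) Use Lemma~\ref{lem:hard}, part (2), continuity, and $|L^{\rm e}|\le C$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We use the link \eqref{eq:link}. Choose $\rho_0$ small in terms of $\eta$, and then choose $\eps$ small. In particular $\alpha>1/(\eps\mu^2)$ is large. The constants $c,C$ below do not depend on $\eps$ or $\alpha$. Those implicit in $O(\cdot)$ and $\Omega(\cdot)$ may.

\subsection{Side information and arbitrary updates: parts (a) and (d)}

By \eqref{eq:side}, $M^1\ge\lambda$ and $M^{t+1}\ge\alpha\Phi(M^t)/(1+\alpha\Phi(M^t))$. By Lemma~\ref{lem:facts}(3), $M^t$ grows by a factor at least $1+\eta/2$ while it is below $\rho_0$. From the following step on it is at least $1-C/\alpha$. This proves (a).

For (d), $N\ge c$ on $[\eta,1/\eta]\times[0,1]$ by Lemma~\ref{lem:facts}(2). So all steps are $K$-smooth, and $\Gamma_t^2\le C\alpha\eps^2\le C\eps/(\eta\mu^2)\le1$. Apply Theorem~\ref{thm:gain}(i) with $t_0=0$ and $\kappa=H=1$.

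\subsection{Orthogonality for polynomial time: part (b)}

If $q_0=1$, put $\beta=0$. We apply Theorem~\ref{thm:gain}(i) with
\[
\kappa=\frac{1-\beta}2,\qquad t_0=\Big\lfloor\frac{(1-\kappa)\log d}{\log r}\Big\rfloor,\qquad H=\sqrt r,
\]
and with $T\le d^{\kappa/21}$ a small positive power of $d$. For rule (O), take this power small enough that $\delta=o(q_0)$. It suffices to show that $\tau\ge T$, since then $|m_t|\le d^{-\kappa/3}$ for all $t<T$.

For $t<\min(\tau,T)$, \eqref{eq:norms} and \eqref{eq:Dbound} give $\sum_tD_t=o(1)$ and
\begin{equation}\label{eq:null}
Q_{t+1}=V_{t+1}^2\,\alpha Q_tN_t(1+O(D_t)),\qquad \frac{|g^t|^2}d=\alpha Q_tN_t(1+O(D_t)),\qquad A_t=\alpha L_t+O(D_t).
\end{equation}
We use these relations up to time $t$ to check that $t+1<\tau$. We will see that $B_t>0$ throughout. Then $0<V_{t+1}<1$ and $0<Q_{t+1}\le C\alpha$. By Lemma~\ref{lem:facts}(2), every step is $K$-smooth for some $K=K(\eps,\alpha)$. What remains is to bound the products of gains after time $t_0$.

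\paragraph{Leaving the linear range ---} Under (O) and (N), let $t_1$ be the first time with $\rho_t\ge\rho_0$. If $q_0=1$, then $t_1=0$. Otherwise $r\ge1+\eta$. We claim that
\[
(Q_t,V_t)\in\cR\quad(t\le t_1),\qquad Q_t=\Omega(r^tq_0)\quad(t<t_1).
\]
This holds at $t=0$, since $Q_0=(1+o(1))q_0$ and $v_0\le q_0$. Suppose it holds up to some $t<t_1$. Under (O), we then have $D_t\le3\delta r^{t/2}=o(Q_t)$. So under either rule, Lemma~\ref{lem:facts}(4) and \eqref{eq:null} place $B_t/(\alpha Q_tN_t)$ within $o(1)$ of $[1/5,9/5]$. Since $V_{t+1}^2B_t=V_{t+1}(1-V_{t+1})$,
\[
0.55\le\frac{Q_{t+1}}{V_{t+1}(1-V_{t+1})}\le6 .
\]
Thus $(Q_{t+1},V_{t+1})\in\cR$. If $t+1<t_1$, then also
\[
Q_{t+1}\ge r\big(1-C(\rho_t+\rho_{t+1})-O(D_t)\big)Q_t\ge(1+\eta/2)Q_t .
\]
As $\rho_s\le3Q_s$, this geometric growth bounds $\sum_{s\le t+1}\rho_s$ by $3\rho_0(1+2/\eta)$. The product of the correction factors is therefore bounded below, uniformly in $t$. This proves the claim.

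Under (S), let $t_1$ be the first time with $v_t\ge\rho_0$. Lemma~\ref{lem:facts}(3) gives $v_{t+1}\ge r(1-v_{t+1})v_t$. The same argument shows that $v_t=\Omega(r^tq_0)$ for $t<t_1$.

In all cases $r^{t_1}=O(d^\beta)$. Since $\beta<1-\kappa$, we have $t_1<t_0$ for large $d$.

\paragraph{The trap under (O) and (S) ---} Parts (5) and (3) of Lemma~\ref{lem:facts} give $B_{t_1}\ge c\alpha$. Whenever $B_t\ge c\alpha$, \eqref{eq:null} gives
\begin{equation}\label{eq:trap}
V_{t+1}\le C/\alpha,\qquad Q_{t+1}\le C\min(1,Q_t)/\alpha .
\end{equation}
The new point is close to $(0,0)$, so $B_{t+1}\ge c\alpha$ by the same two parts. Hence \eqref{eq:trap} holds for all $t\ge t_1$. By \eqref{eq:NS} and Lemma~\ref{lem:facts}, $\Gamma_t^2\le C\eps^2/\alpha\le1$ for $t>t_1$.

\paragraph{The trap under (N) ---} Here $V_{t+1}=1/(1+B_t)$ and $Q_{t+1}=(1+o(1))V_{t+1}(1-V_{t+1})$. Also $B_t\le C_3\alpha$ for a constant $C_3$. By Lemma~\ref{lem:facts}(2) and compactness, for each $a>0$ there is $c(a)>0$ such that
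\begin{equation}\label{eq:pair}
B_t\ge a\quad\Longrightarrow\quad N_{t+1}\ge c(a)\ \text{ and }\ B_tB_{t+1}\ge c(a)\alpha .
\end{equation}
Put $a=\min(\rho_0/3,\,1,\,c(1)/C_3)$. The inequality $B_t\ge a$ propagates. Indeed, if $B_t\ge1$ then $B_{t+1}\ge c(1)/C_3$, and if $a\le B_t<1$ then $B_{t+1}\ge c(a)\alpha\ge1$.

It also holds by time $t_1$. If $t_1\ge1$, then $\rho_0\le\rho_{t_1}\le3B_{t_1-1}$. If $t_1=0$, then $Q_0\ge\rho_0/3$, so $B_0\ge c\alpha\ge1$.

For $t>t_1$ we have $Q_t+V_t\le3/B_{t-1}$, and hence $\Gamma_t^2\le C\alpha\eps^2/B_{t-1}^2$. By \eqref{eq:pair},
\[
\Gamma_t^2\,\Gamma_{t+1}^2\le C\eps^4\le1 .
\]

Under all three rules, every product of consecutive gains after time $t_1$ thus has modulus at most $\sqrt r=H$. So $\tau\ge T$, which proves (b).

\subsection{No overlap at any time: part (c)}

For $t<T$ the overlap is $O(|m_t|)$, because $Q_t\le C\alpha$. For later times we use a deterministic contraction.

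Let $\mathsf H$ be the diagonal matrix with entries $\partial_\omega\go(y_i,0,0)$. Since $S(0,0)=0$, we have $\E X^\top\mathsf HX=-\alpha L(0,0)I_d$. For $n\ge d$ i.i.d.\ vectors with bounded sub-Gaussian norm, the empirical second-moment matrix is w.h.p.\ within $C\sqrt{d/n}$ of its mean in operator norm \citep[Theorem~5.39 and Remark~5.40]{V12}. Apply this to the positive and negative parts of $\mathsf H$. Together with the standard bound on $\|X\|$ and the law of large numbers, it gives, w.h.p.,
\[
\|X^\top\mathsf HX+\alpha L(0,0)I_d\|\le C\sqrt\alpha,\qquad\|X\|\le3\sqrt\alpha,\qquad|\operatorname{tr}\mathsf H/d+\alpha L(0,0)|\le1 .
\]
Put $R_t=|\hat w^t|+V_t|g^{t-1}|$. Suppose that $V_t\le C/\alpha$ and $3\sqrt\alpha R_t\le1/\alpha$. Then $|\omega^t|\le1/\alpha$, so
\[
|g_i^t-\mathsf H_{ii}\omega_i^t|\le C|\omega_i^t|/\alpha,\qquad |A_t-\alpha L(0,0)|\le C .
\]
Substituting into \eqref{eq:amp} gives $|b^t|+|g^t|\le C\sqrt\alpha R_t$. Under (O) we have $B_t\ge\alpha L(0,0)/2$, and under (S) we still have $B_t\ge c\alpha$. So $V_{t+1}\le C/\alpha$ again, and
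\[
R_{t+1}=V_{t+1}(|b^t|+|g^t|)\le CR_t/\sqrt\alpha\le R_t/2 .
\]
Both hypotheses therefore propagate forever.

They hold at $t=T-1$. Indeed $t_1=O(\log d)$, so \eqref{eq:trap} makes $Q_{T-1}$ superpolynomially small, and $R_{T-1}\le3\sqrt{dQ_{T-1}}$ by \eqref{eq:norms}. Hence $|\hat w^t|\le1$ for all $t\ge T-1$, and the overlap is at most $2/\sqrt d$ from then on.\qed

\end{document}
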